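# A short convergence proof for an extragradient method for generalized variational inequalities in Euclidean space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Chen (*Fixed Point Theory Appl.* 2013:139, 2013). The theorem concerns an extragradient method for a variational inequality on a nonempty closed convex subset of $R^n$, with a continuous pseudomonotone mapping that has nonempty compact values. The method is always well defined. If a solution exists, the method reaches or converges to the solution nearest to the starting point; otherwise the iterates tend to infinity in norm. The proof uses no selection theorem, no fixed point theorem and no auxiliary problem. It also shows that the values of the mapping need not be convex.

**MSC:** 90C33; 65K15

**Keywords:** generalized variational inequalities; extragradient method; pseudomonotone mapping; finite intersection property

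## 1 Introduction

Given a nonempty closed convex set $X\subseteq R^n$ and a multi-valued mapping $F:X\to 2^{R^n}$, the generalized variational inequality (GVI) asks for $x^*\in X$ and $\omega^*\in F(x^*)$ with

$$\langle \omega^*,x-x^*\rangle\ge 0,\quad \forall x\in X. \tag{1.1}$$

We write $X^*$ for the set of such points $x^*$. For background, see [1].

Some algorithms for (1.1) reveal, through the boundedness of their iterates, whether $X^*$ is empty. For single-valued mappings, results of this type are due to Sun [2] and to Wang, Xiu and Zhang [3]. Chen [4] extended the method of [3] to continuous pseudomonotone mappings with nonempty compact convex values. He showed that an infinite sequence of iterates converges to the solution nearest to the starting point if $X^*\neq\emptyset$, and tends to infinity otherwise. A Hilbert space version is given in [5]. The projection step of these methods goes back to Haugazeau [6]; see also [7, 8].

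The deepest tools in [4] are spent on showing that this step can be carried out when $X^*=\emptyset$. The problem is truncated to a ball, solved there by Michael's selection theorem and the Hartman–Stampacchia theorem, and the algorithm is run again on the truncated problem. The later analyses of related methods in [9–11] assume that a solution exists, so they do not cover this case. The closest of them is [10], which treats continuous multi-valued mappings without monotonicity. Like [4], it proves termination of the line search separately and then studies cluster points in two cases.

In this paper, we prove the whole of Chen's theorem, including the feasibility of every step, with three simplifications.

1. Feasibility does not depend on solvability. Any finitely many of the cuts have a common point in $X$, as one sees by minimizing a convex function. One induction then covers both $X^*\ne\emptyset$ and $X^*=\emptyset$, with no truncation and no existence theorem.
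2. One lemma on the line search shows both that the search terminates and that a cluster point is a solution.
3. Once a single cluster point is known to be a solution, the inequality defining Haugazeau's halfspace gives convergence and identifies the limit. We need not know beforehand that $X^*$ is closed or convex.

The ingredients are known. The finite intersection property is a case of the convex Knaster–Kuratowski–Mazurkiewicz principle, and our proof of it adapts the argument of Granas and Lassonde [12], reproduced in [13, Theorem 1]; see also [14] for generalized monotone mappings. The limit argument for the line search and the estimate (3.6) appear in [4, 10], and inequality (3.5) is standard for Haugazeau's method [8, 11]. Our contribution is the shorter proof assembled from them, in particular the direct treatment of feasibility.

Section 2 contains the definitions and the intersection lemma. Section 3 states the algorithm and proves the theorem, and Section 4 closes with some comments.

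## 2 Preliminaries

Let $P_K$ denote the orthogonal projection onto a nonempty closed convex set $K\subseteq R^n$. Apart from elementary facts about compact sets and convex functions, the following is the only result that we quote.

**Lemma 2.1** [1] *The mapping $P_K$ is continuous. For $x\in R^n$ and $u\in K$, we have $u=P_K(x)$ if and only if $\langle z-u,x-u\rangle\le 0$ for all $z\in K$.*

**Definition 2.1** The mapping $F$ is *pseudomonotone* if, for all $u,y\in X$, $\omega\in F(u)$ and $\zeta\in F(y)$, the inequality $\langle\omega,y-u\rangle\ge0$ implies $\langle\zeta,y-u\rangle\ge0$.

**Definition 2.2** The mapping $F$ is *continuous* if it has both of the following properties at each $x\in X$.

(i) *Upper semicontinuity:* each open set containing $F(x)$ contains $F(y)$ for all $y\in X$ near $x$.

(ii) *Lower semicontinuity:* if $x^j\to x$ in $X$ and $\xi\in F(x)$, then there are $\zeta^j\in F(x^j)$ with $\zeta^j\to\xi$.

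The next assumption is in force throughout. It is that of [4], without the convexity of the values.

**Assumption 2.1** The set $X\subseteq R^n$ is nonempty, closed and convex. The mapping $F:X\to2^{R^n}$ is pseudomonotone and continuous, and its values are nonempty and compact.

**Lemma 2.2** *If $K\subseteq X$ is compact, then so is $\{(x,\xi)\mid x\in K,\ \xi\in F(x)\}$.*

*Proof* Given a sequence $(x^j,\xi^j)$ in this set, we may assume that $x^j\to x\in K$. Upper semicontinuity gives $\operatorname{dist}(\xi^j,F(x))\to0$. As $F(x)$ is compact, a subsequence of $\{\xi^j\}$ converges to a point of $F(x)$. □

For $y\in X$, put

$$f_y(u)=\max_{\zeta\in F(y)}\langle\zeta,u-y\rangle,\quad u\in R^n.$$

This function is finite and convex, hence continuous, and $f_y(y)=0$. Pseudomonotonicity says that, for $u,y\in X$ and $\omega\in F(u)$,

$$\langle\omega,y-u\rangle\ge0\ \Longrightarrow\ f_y(u)\le0. \tag{2.1}$$

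**Lemma 2.3** *For every nonempty finite set $Y\subseteq X$, there is $p\in\operatorname{conv}Y$ such that $f_y(p)\le0$ for all $y\in Y$.*

*Proof* We use induction on $|Y|$. If $Y=\{y\}$, take $p=y$. Otherwise, let $p$ minimize $g=\max_{y\in Y}f_y$ on $\operatorname{conv}Y$, and suppose that $g(p)>0$.

Pick $\omega\in F(p)$. Since $p\in\operatorname{conv}Y$, some $a\in Y$ satisfies $\langle\omega,a-p\rangle\ge0$, so $f_a(p)\le0$ by (2.1). By induction, there is $q\in\operatorname{conv}(Y\setminus\{a\})$ with $f_y(q)\le0$ for all $y\in Y\setminus\{a\}$. For $p_t=(1-t)p+tq$ with $0<t<1$, convexity gives

$$f_a(p_t)\le t f_a(q),\qquad f_y(p_t)\le(1-t)g(p)\quad (y\in Y\setminus\{a\}).$$

Thus $g(p_t)<g(p)$ for small $t$, contrary to the choice of $p$. □

## 3 Main results

For $x\in X$ and $\xi\in F(x)$, the projection residue is

$$r(x,\xi)=x-P_X(x-\xi).$$

By Lemma 2.1, it is continuous in $(x,\xi)$, and it vanishes exactly when the pair $(x,\xi)$ solves (1.1). The same lemma, applied to $P_X(x-\xi)$ with $z=x$, gives

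$$\langle\xi,r(x,\xi)\rangle\ge\|r(x,\xi)\|^2. \tag{3.1}$$

Also, $x-t\,r(x,\xi)\in X$ for $0\le t\le1$, since $X$ is convex.

Fix $\sigma,\gamma\in(0,1)$. We call a step $t\in(0,1]$ *acceptable at* $(x,\xi)$ if some $\zeta\in F(x-t\,r(x,\xi))$ satisfies

$$\langle\zeta,r(x,\xi)\rangle\ge\sigma\|r(x,\xi)\|^2.$$

In these terms, the method of [4] reads as follows.

**Algorithm 3.1** Start from any $x^0\in X$ with $k=0$.

*Step 1.* Stop if $r(x^k,\xi)=0$ for some $\xi\in F(x^k)$, that is, if $x^k\in X^*$. Otherwise, choose any $\xi^k\in F(x^k)$ and put $r^k=r(x^k,\xi^k)$. Let $\eta_k$ be the first of $1,\gamma,\gamma^2,\dots$ that is acceptable at $(x^k,\xi^k)$. Put $y^k=x^k-\eta_kr^k$, and choose $\zeta^k\in F(y^k)$ with

$$\langle\zeta^k,r^k\rangle\ge\sigma\|r^k\|^2. \tag{3.2}$$

*Step 2.* Put $x^{k+1}=P_{C_k}(x^0)$, where $C_k=H_k^1\cap H_k^2\cap X$ and

$$H_k^1=\{u\in R^n\mid f_{y^k}(u)\le0\},\qquad H_k^2=\{u\in R^n\mid\langle u-x^k,x^0-x^k\rangle\le0\}. \tag{3.3}$$

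Increase $k$ by one and return to Step 1.

We use the notation $H_k^2$ for every iterate, including the last one if the algorithm stops. We begin with the line search.

**Lemma 3.1** *Let $x^j\to x$ in $X$ and $\xi^j\to\xi$, where $\xi^j\in F(x^j)$, $\xi\in F(x)$ and $r(x,\xi)\ne0$. If $t_j\in(0,1]$ and $t_j\to0$, then $t_j$ is acceptable at $(x^j,\xi^j)$ for all large $j$.*

*Proof* We have $s^j:=r(x^j,\xi^j)\to s:=r(x,\xi)$, so $x^j-t_js^j\to x$. Lower semicontinuity provides $v^j\in F(x^j-t_js^j)$ with $v^j\to\xi$. By (3.1),

$$\langle v^j,s^j\rangle-\sigma\|s^j\|^2\ \to\ \langle\xi,s\rangle-\sigma\|s\|^2\ge(1-\sigma)\|s\|^2>0. \qquad\square$$

Next we show that every step can be carried out, whether or not (1.1) has a solution.

**Lemma 3.2** *Algorithm 3.1 is well defined, and $X^*\subseteq H_k^2$ for every iterate $x^k$.*

*Proof* The line search terminates by Lemma 3.1, applied to a constant sequence with $t_j=\gamma^j$. Put $D_0=X$ and, whenever $y^k$ is defined, $D_{k+1}=D_k\cap H_k^1$. Each $D_k$ is nonempty by Lemma 2.3, and contains $X^*$ by (2.1).

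We show by induction that $D_k\subseteq H_k^2$. This holds for $k=0$, since $H_0^2=R^n$. If it holds for $k$ and the algorithm does not stop at $x^k$, then the closed convex set $C_k$ contains $D_{k+1}\neq\emptyset$. Hence $x^{k+1}$ exists, and Lemma 2.1 gives $D_{k+1}\subseteq C_k\subseteq H_{k+1}^2$. □

The following theorem contains Theorems 3.1 and 3.2 of [4].

**Theorem 3.1** *Under Assumption 2.1, Algorithm 3.1 is well defined, and consecutive iterates satisfy*

$$\|x^{k+1}-x^k\|^2+\|x^k-x^0\|^2\le\|x^{k+1}-x^0\|^2. \tag{3.4}$$

(i) *If $X^*\ne\emptyset$, then $X^*$ has a unique point $P_{X^*}(x^0)$ nearest to $x^0$. The algorithm either stops at this point or generates an infinite sequence converging to it.*

(ii) *If $X^*=\emptyset$, then the algorithm generates an infinite sequence with $\|x^k-x^0\|\to+\infty$.*

*Proof* The algorithm is well defined by Lemma 3.2. Put $d_k=\|x^k-x^0\|$. Expanding the squares shows that $u\in H_k^2$ is equivalent to

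$$\|u-x^k\|^2+d_k^2\le\|u-x^0\|^2. \tag{3.5}$$

This inequality holds for $u=x^{k+1}$, which gives (3.4), and for every $u\in X^*$, by Lemma 3.2. So $\{d_k\}$ is nondecreasing, and it is bounded if $X^*\ne\emptyset$. If the algorithm stops at $x^k$, then $x^k\in X^*$, and by (3.5) every other solution is strictly farther from $x^0$. Both (i) and (ii) therefore follow once we show that *a bounded infinite sequence of iterates converges to a solution, which is the unique solution nearest to $x^0$.*

Let $\{x^k\}$ be such a sequence. Then $d_k$ has a finite limit $d$, and $x^{k+1}-x^k\to0$ by (3.4). By Lemma 2.2, $\{\xi^k\}$ is bounded. Hence so are $\{r^k\}$, $\{y^k\}$ and, by the same lemma, $\{\zeta^k\}$. From (3.2) and $x^{k+1}\in H_k^1$ we get

$$\sigma\eta_k\|r^k\|^2\le\langle\zeta^k,x^k-y^k\rangle\le\langle\zeta^k,x^k-x^{k+1}\rangle\to0. \tag{3.6}$$

By Lemma 2.2, some subsequence $(x^{k_j},\xi^{k_j})$ converges to a pair $(p,\xi)$ with $p\in X$ and $\xi\in F(p)$. If $r(p,\xi)\ne0$, then (3.6) forces $\eta_{k_j}\to0$. For large $j$, the step $\eta_{k_j}/\gamma$ was then tried and rejected at $(x^{k_j},\xi^{k_j})$, contrary to Lemma 3.1. Thus $p\in X^*$.

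Since $\|p-x^0\|=d$, taking $u=p$ in (3.5) gives

$$\|p-x^k\|^2\le d^2-d_k^2\to0,$$

so the whole sequence converges to $p$. Letting $k\to\infty$ in (3.5) now gives $\|u-p\|^2+\|p-x^0\|^2\le\|u-x^0\|^2$ for all $u\in X^*$. Hence $p$ is the unique solution nearest to $x^0$. □

**Remark 3.1** In [4], the set $H_k^1$ is defined as in (3.3), using all vectors of $F(y^k)$, but it is called a halfspace. Our proof also covers the single halfspace $\{u\mid\langle\zeta^k,u-y^k\rangle\le0\}$. It uses only that $H_k^1$ is closed and convex, contains $\{u\mid f_{y^k}(u)\le0\}$, and lies in this halfspace.

**Remark 3.2** Although the proof does not need it, $X^*$ is closed and convex, so $P_{X^*}$ is an ordinary projection. Indeed, we have the familiar Minty description

$$X^*=\{u\in X\mid f_y(u)\le0\ \ \forall y\in X\}.$$

One inclusion is (2.1). For the other, let $u\in X\setminus X^*$ and $\xi\in F(u)$. Lemma 3.1 gives an acceptable step $t$, and $y=u-t\,r(u,\xi)$ satisfies $f_y(u)\ge t\sigma\|r(u,\xi)\|^2>0$.

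## 4 Discussion

The hypotheses play separate roles in the proof. Pseudomonotonicity enters only through (2.1), lower semicontinuity only through Lemma 3.1, and upper semicontinuity only through Lemma 2.2. Convexity of the values, which [4] needs for Michael's theorem, is never used.

Solvability on bounded sets is an input to the argument of [4]. Under Assumption 2.1 it now becomes a consequence, because case (ii) of Theorem 3.1 cannot occur when $X$ is bounded.

The proof relies on finite dimension to extract a convergent subsequence, and it gives no rate of convergence. Since the algorithm is unchanged, the practical difficulty of its stopping test, noted in [4], remains.
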